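# Worst-case bounds on the second-layer nodes needed to escape a local minimum in two-hidden-layer learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mizutani and Dreyfus conjectured that, at a local minimum of a two-hidden-layer perceptron with positive error and positive definite Hessian, one more node in the second hidden layer allows the error to be reduced. We settle the conjecture for the node functions of their paper, for linear-output networks fitted by least squares to $m$ data with distinct inputs. For exponential nodes it is false. For every $m\ge 11$, such a minimum of a 2-1-1-1 network can remain a *global* minimum after $\lfloor (m-9)/2\rfloor$ nodes are added, whereas $\lfloor m/2\rfloor$ nodes always suffice. For logistic or tanh nodes, one node always makes a lower error available, but reaching it may require climbing. For every architecture with at least two inputs, we construct data on which no splitting of second-layer nodes creates negative curvature, and no non-increasing path leaves the plateau while the enlarged network has at most $m-4$ weights. Our examples use specially chosen targets and three inputs that the first hidden layer maps to one point.

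## 1 Introduction

Take a $J$-$I$-$H$-1 multilayer perceptron (MLP) with node function $\phi$ and a linear output:

$$f(\boldsymbol\theta;\mathbf x)=g(\mathbf z),\qquad g(\mathbf z)=p_0+\sum_{j=1}^H p_j\,\phi(v_{0,j}+\mathbf v_j^T\mathbf z),\qquad z_k=\phi(w_{0,k}+\mathbf w_k^T\mathbf x). \tag{1}$$

Here $\mathbf x\in\mathbb R^J$, $\mathbf z\in\mathbb R^I$, and $\boldsymbol\theta$ collects all $n$ weights. The node function is either the logistic $\sigma(x)=1/(1+e^{-x})$ or the exponential $e^x$. The logistic case covers tanh, by an invertible linear change of weights. With exponential nodes we omit the hidden thresholds $v_{0,j}$ and $w_{0,k}$, as in [1], since they only rescale other weights.

Given $m$ data $(\mathbf x_d;t_d)$, **always with distinct inputs**, let $r_d=f(\boldsymbol\theta;\mathbf x_d)-t_d$, and let $\mathbf J$ be the Jacobian of these residuals. The error and its Hessian are

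$$E=\frac12\sum_{d=1}^m r_d^2,\qquad \nabla^2E=\mathbf J^T\mathbf J+\mathbf S,\qquad \mathbf S=\sum_{d=1}^m r_d\nabla^2r_d. \tag{2}$$

We call $\boldsymbol\theta^*$ a *nondegenerate minimum* if $\nabla E=\mathbf 0$ there, $\nabla^2E$ is positive definite, and $E^*\equiv E(\boldsymbol\theta^*)>0$.

Mizutani & Dreyfus [1] found negative curvature where two second-layer nodes overlap, provided that one of the sums $e=\sum_d r_d\phi'(\cdot)$ and $D=\sum_d r_d\phi''(\cdot)$ at those nodes is nonzero. They then conjectured that adding one second-layer node at any nondegenerate minimum lets $E$ be reduced. Their statement concerns the attainable error, while their proposed proof would also give a way down to it. We therefore study two numbers:

- $K_{\rm val}$ is the least $K\ge1$ such that the $J$-$I$-$(H+K)$-1 MLP has weights with $E<E^*$.
- $K_{\rm path}$ is the least $K\ge 1$ such that weights of this kind can be reached by a continuous path on which $E\le E^*$. The path starts at $\boldsymbol\theta^*$, with zero output weights on the new nodes, and all weights may move.

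Clearly $K_{\rm val}\le K_{\rm path}$. The conjecture asserts that $K_{\rm val}=1$, and an escape by negative curvature would give $K_{\rm path}=1$.

Much of the literature points toward the conjecture. Splitting a node typically produces saddles, with one hidden layer [2] or several [3], and a stationary point must satisfy a stringent condition to avoid becoming a strict saddle under widening [4]. For one hidden layer, Ding, Li & Sun [5] obtain saddles whenever the split node is "locally effective," and plateaus consisting only of minima when it is locally constant. With one hidden layer, a standard argument also shows that one extra node lowers a positive error (e.g., Sec. 3.5 of [6]). One regularized exponential node wired directly to the input even removes all bad local minima in classification [7].

On the negative side, suboptimal local minima exist in arbitrarily wide networks [8]. This alone bounds neither of our numbers, since one may travel along a set of local minima to a saddle [3]. The valleys and basins constructed in [9, 10] belong to one-hidden-layer networks of a prescribed width. We know of no earlier nondegenerate minimum with $K_{\rm val}>1$ or $K_{\rm path}>1$.

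We prove the following bounds on the worst case over all architectures, all sets of $m\ge11$ data, and all nondegenerate minima.

| Node function | Worst $K_{\rm val}$ | Worst $K_{\rm path}$ |
|---|---|---|
| logistic, tanh | $1$ | between $\lfloor (m-8)/3\rfloor$ and $m-1$ |
| exponential | between $\lfloor (m-7)/2\rfloor$ and $\lfloor m/2\rfloor$ | between $\lfloor (m-7)/2\rfloor$ and $m-1$ |

Section 2 proves the lower bounds, and Section 3 the upper bounds.

## 2 Plateaus induced by merged inputs

If the first hidden layer maps several inputs to one point, then no second-layer node can tell them apart. We place the entire residual on three such inputs and use the remaining data to hold the network in place.

### 2.1 A nondegenerate minimum that yields no negative curvature

Write $\mathbf x=(s,\mathbf y)$, where $s$ is the first coordinate. Let $\boldsymbol\theta^*$ be the weights of the following network $f^*$.

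- **Case 1** (logistic nodes; any $J\ge2$ and $I,H\ge1$): $\ z_k=\sigma(s-k)$, $\ u=z_1+\dots+z_I$, and $f^*=\sum_{j=1}^H\sigma(u-j)$.
- **Case 2** (exponential nodes; a 2-1-1-1 MLP): $\ z=e^s$ and $f^*=e^z$.

In both cases $f^*$ depends only on $s$, and we write $f^*(\mathbf x)=G(s)$. Choose $N=m-3$ inputs $X=(\mathbf x_1,\dots,\mathbf x_N)$, called *anchors*, and a number $\varepsilon>0$. With $\mathbf b=(0,1,0,\dots,0)^T$, the data are as follows.

| Input | $\mathbf x_d=(s_d,\mathbf y_d),\ d\le N$ | $-\mathbf b$ | $\mathbf 0$ | $\mathbf b$ |
|---|---|---|---|---|
| Target | $G(s_d)$ | $G(0)-\varepsilon$ | $G(0)+2\varepsilon$ | $G(0)-\varepsilon$ |

The residuals of $f^*$ vanish on the anchors and equal $\varepsilon,-2\varepsilon,\varepsilon$ on the other three inputs, so $E^*=3\varepsilon^2$. They are orthogonal to every function of $\mathbf z$; in particular, $e=D=0$ at every second-layer node. The idea of choosing residuals that cancel first-order terms and give second-order terms a favorable sign appears in [8].

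Expanding the square gives, for a network of any width,

$$E(\boldsymbol\theta)=E^*+\varepsilon\,\Delta(\boldsymbol\theta)+Q(\boldsymbol\theta), \tag{3}$$

where

$$\Delta=f(\boldsymbol\theta;-\mathbf b)-2f(\boldsymbol\theta;\mathbf 0)+f(\boldsymbol\theta;\mathbf b),\qquad Q=\frac12\sum_{d=1}^m\{f(\boldsymbol\theta;\mathbf x_d)-f^*(\mathbf x_d)\}^2 .$$

Define the *plateau* $P_K$ as the set of weights of the $J$-$I$-$(H+K)$-1 MLP that have the same first layer as $\boldsymbol\theta^*$ and compute $f^*$. It contains every result of adding idle second-layer nodes or splitting existing ones, with arbitrary real shares.

We need a classical fact about exponentials.

**Lemma 1**: *Let $R_1,\dots,R_T$ be meromorphic on $\mathbb C$, and suppose that $R_j-R_l$ has a pole whenever $j\ne l$. If $\sum_j c_je^{R_j}=0$ with each $c_j$ meromorphic on $\mathbb C$, then every $c_j$ is zero.*

**Proof:** Take a shortest nontrivial relation; it has at least two terms. Divide it by its first term and differentiate. The result is shorter, so all its terms vanish. Thus $(c_2/c_1)e^{R_2-R_1}$ is a nonzero constant. This is impossible, because $e^{R_2-R_1}$ has an essential singularity. □

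**Theorem 1**: *In either case, let $N\ge n$. For almost every $X$ and every $\varepsilon>0$, the point $\boldsymbol\theta^*$ is a nondegenerate minimum. For every $K\ge0$, each point of $P_K$ has a neighborhood on which*

$$E\ge E^*+Q. \tag{4}$$

*Hence every point of $P_K$ is a local minimum, at which both $\mathbf S$ and $\nabla^2E$ are positive semi-definite.*

**Proof:** *Step 1: on $P_K$, the function $g$ equals its counterpart $g^*$ at $\boldsymbol\theta^*$.* This is immediate in Case 2. In Case 1, clearing the denominators of $g-g^*$ gives a finite sum $\sum_{\mathbf a}c_{\mathbf a}e^{\mathbf a^T\mathbf z}$ over distinct $\mathbf a\in\mathbb R^I$. The sum vanishes on the curve $z_k=\sigma(s-k)$. The poles of $\sigma(s-k)$ are

$$s=k+(2l+1)\pi i,\qquad l\in\mathbb Z, \tag{5}$$

and these sets are disjoint for different $k$. Lemma 1 therefore gives $c_{\mathbf a}=0$ for all $\mathbf a$.

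*Step 2: convexity.* Let $\Gamma(\boldsymbol\eta)=g(\phi(\eta_1),\dots,\phi(\eta_I))$ be the output as a function of the first-layer net inputs. On $P_K$, the inputs $-\mathbf b,\mathbf 0,\mathbf b$ have a common net-input vector $\boldsymbol\eta^*$. We claim that $\nabla^2\Gamma(\boldsymbol\eta^*)$ is positive definite.

In Case 2 this holds because $\Gamma(\eta)=\exp(e^\eta)$. In Case 1, put $\psi(u)=\sum_j\sigma(u-j)$ and $u^*=\sum_k\sigma(-k)<\sum_ke^{-k}<1$. Step 1 gives

$$\nabla^2\Gamma(\boldsymbol\eta^*)=\psi''(u^*)\,\mathbf a\mathbf a^T+\psi'(u^*)\,\mathrm{diag}\{\sigma''(-k)\},\qquad a_k=\sigma'(-k).$$

The claim follows because $\sigma'>0$ everywhere and $\sigma''>0$ on the negative axis.

Consequently, for all weights near a given point of $P_K$, the function $\Gamma$ is convex on a fixed ball around $\boldsymbol\eta^*$ that contains the three net-input vectors. The vector of $\mathbf 0$ is the midpoint of the other two, so $\Delta\ge0$, and Eq.(3) gives Eq.(4). On $P_K$ we have $E=E^*$, $Q=0$, and $\nabla^2Q=\mathbf J^T\mathbf J$. Thus Eq.(4) makes $\mathbf S$ positive semi-definite there.

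*Step 3: nondegeneracy.* It remains to show that $\mathbf J(\boldsymbol\theta^*)$ has rank $n$ for almost every $X$. By analyticity, it suffices that the $n$ derivatives of $f$ with respect to the weights be linearly independent functions of $\mathbf x$.

In Case 2 they are $1,\ e^z,\ ze^z,\ sze^z,\ yze^z$ with $z=e^s$. Only the last involves $y$, and the others grow at different rates as $s\to\infty$.

In Case 1, a linear relation has the form

$$c_0+\sum_j c_j\sigma(u-j)+\sum_jB_j\,\sigma'(u-j)=0,\qquad B_j=b_{0,j}+\sum_kb_{k,j}z_k+\sum_k\ell_k(\mathbf x)\,\sigma'(s-k),$$

with affine functions $\ell_k$. Fix $\mathbf y$ and put $Y=e^u$. Then $\sigma(u-j)=Y/(Y+e^j)$ and $\sigma'(u-j)=e^jY/(Y+e^j)^2$. Lemma 1, applied to $0,u,2u,\dots$, shows that the relation holds with $Y$ as an indeterminate. Its double poles in $Y$ give $B_j=0$. Its simple poles then give $c_j=0$, and so $c_0=0$.

Finally, the double poles of $B_j$ in $s$ must cancel, so $\ell_k(\cdot,\mathbf y)$ vanishes at all the points (5). As $\mathbf y$ is arbitrary, $\ell_k=0$. The simple poles then give $b_{k,j}=0$, and so $b_{0,j}=0$. □

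Theorem 1 leaves open that the network could drift off $P_K$ at constant error, or that a lower error exists far away. Excluding these possibilities takes more anchors.

### 2.2 What generic anchors determine

Sontag [11] showed that $n+1$ generic inputs distinguish a given function from all others in an analytic family with $n$ parameters. We need a version that applies to approximate fits, in which the weights may diverge.

Call a set or map *definable* if it is given by a first-order formula over the reals that uses real constants, $+$, $\times$, $<$, and $\exp$. By Wilkie's theorem [12] and the standard theory of o-minimal structures [13], the following hold.

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
- **(F2)** A definable set either has measure zero or has nonempty interior. Its boundary has measure zero.
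- **(F3)** A definable map on an open set is $C^1$ on an open definable subset of full measure.
- **(F4)** From a definable family of nonempty sets, one element of each set can be chosen by a definable map.

**Lemma 2**: *Consider an MLP with $\tilde n<N$ weights. Let $U$ be a nonempty open set of anchor configurations, and let $\boldsymbol\theta(X,\delta)$ be definable on $U\times(0,1)$. Suppose that*

$$f(\boldsymbol\theta(X,\delta);\mathbf x_d)\to f^*(\mathbf x_d)\quad\text{as }\delta\downarrow0,\qquad\text{for all }X\in U\text{ and }d\le N.$$

*Then there are $X\in U$ and an anchor $\mathbf x_d$ at which every $\mathbf x$-derivative of $f(\boldsymbol\theta(X,\delta);\mathbf x)$, of every order, converges to that of $f^*$.*

**Proof:** By (F3), Fubini's theorem, and (F1), for almost every $X$ the map $\boldsymbol\theta$ is $C^1$ near $(X,\delta)$ for all small $\delta$. For each multi-index $\alpha$, put

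$$\rho_{d,\alpha}(X,\delta)=(\partial_{\mathbf x}^\alpha f)(\boldsymbol\theta(X,\delta);\mathbf x_d)-(\partial_{\mathbf x}^\alpha f^*)(\mathbf x_d).$$

Let $V_{d,\alpha}$ be the definable set of those $X$ for which $\rho_{d,\alpha}\to0$.

We claim that $\nabla_X\rho_{d,\alpha}\to0$ for almost every $X\in V_{d,\alpha}$. Suppose not. By (F1) and (F2), there are $c>0$ and an open subset of $V_{d,\alpha}$ on which one partial derivative, or its negative, exceeds $c$ for all $\delta<\delta_0(X)$. By (F4) and (F3), we may take $\delta_0$ bounded below by a positive constant on a small box. The mean value theorem then keeps the values of $\rho_{d,\alpha}$ at two fixed points of the box a fixed distance apart. Both values tend to zero, so the claim follows.

Fix $X$ outside the countably many exceptional null sets, and suppose that the conclusion fails at every anchor. For each $d$, choose $\alpha_d$ of least order such that $\rho_{d,\alpha_d}\not\to0$. By (F1), this quantity stays away from zero for small $\delta$. Its order is at least one, so $\alpha_d$ is obtained from some $\beta_d$ by one more differentiation, say in coordinate $k_d$. By minimality, $X\in V_{d,\beta_d}$.

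Let $\mathbf A$ be the $N\times N$ matrix whose $(d,d')$ entry is the derivative of $\rho_{d,\beta_d}$ with respect to coordinate $k_{d'}$ of $\mathbf x_{d'}$. The claim gives $\mathbf A\to\mathbf O$. The chain rule gives

$$\mathbf A=\mathrm{diag}\{\rho_{d,\alpha_d}\}+\mathbf B,$$

where $\mathbf B$ comes from the dependence of $\boldsymbol\theta$ on $X$ and so has rank at most $\tilde n$. But $\mathbf A-\mathrm{diag}\{\rho_{d,\alpha_d}\}$ is nonsingular for small $\delta$. This contradicts $\tilde n<N$. □

### 2.3 Case 1: logistic nodes; no descending path

**Theorem 2**: *In Case 1, let $K\ge0$, and let $\tilde n=n+K(I+2)$ be the number of weights after $K$ nodes are added. Suppose that $m\ge\tilde n+4$. For almost every $X$ and every $\varepsilon>0$, each continuous path that starts in $P_K$ and satisfies $E\le E^*$ stays in $P_K$. Hence $K_{\rm path}>K$.*

**Proof:** *Step 1: the anchors determine the function.* Consider the definable set of $X$ for which some enlarged network agrees with $f^*$ on all anchors but differs from it elsewhere. If this set had interior, (F4) would choose such weights $\boldsymbol\theta(X)$ on an open box. Since $N>\tilde n$, Lemma 2 applies, with no dependence on $\delta$. One of the chosen networks would then have the same Taylor series as $f^*$ at an anchor, contradicting analyticity. So, for almost every $X$, the equation $Q=0$ implies $f\equiv f^*$.

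*Step 2: if $f\equiv f^*$, then all first-layer weights are integers.* Following Fefferman [14], we read the weights from complex singularities.

At each point (5), $u$ has a pole. Arbitrarily near that point, $u$ therefore takes values of the form $1+(2l+1)\pi i$. At such values $\sigma(u-1)$ has a pole, while the other terms $\sigma(u-j)$ are regular. Thus every point (5) is an accumulation point of poles of $G$.

For fixed real $\mathbf y$, the function $s\mapsto f(\boldsymbol\theta;s,\mathbf y)$ is meromorphic away from the poles of its $I$ first-layer nodes. By the identity theorem, those poles must include all the points (5), which occupy the $I$ lines $\operatorname{Re}s=1,\dots,I$.

Write a first-layer node as $\sigma(w_0+\lambda s+\mathbf c^T\mathbf y)$. It has no poles if $\lambda=0$. Otherwise its poles lie on a single vertical line:

$$s=\frac{-w_0-\mathbf c^T\mathbf y+(2l+1)\pi i}{\lambda},\qquad l\in\mathbb Z.$$

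So each of the $I$ lines is served by exactly one node, and each node serves one line. For every node, then, $\lambda\ne0$ and $-(w_0+\mathbf c^T\mathbf y)/\lambda\in\{1,\dots,I\}$ for all $\mathbf y$. This forces $\mathbf c=\mathbf 0$. One of its poles has imaginary part $\pi$, so $\lambda$ is an odd integer. Hence $w_0$ is an integer too.

*Step 3.* Let $\boldsymbol\theta$ be sufficiently close to a given point of $P_K$, with $E(\boldsymbol\theta)\le E^*$. Eq.(4) gives $Q=0$, and Step 1 gives $f\equiv f^*$. By Step 2, the first-layer weights are integers close to those of $\boldsymbol\theta^*$, hence equal to them. So $\boldsymbol\theta\in P_K$.

Thus $P_K$ is open in $\{E\le E^*\}$. It is also closed, so no path in that sublevel set can leave it. □

For the seven-weight 2-1-1-1 MLP we have $\tilde n=7+3K$. Theorem 2 then gives $K_{\rm path}\ge\lfloor(m-8)/3\rfloor$.

### 2.4 Case 2: exponential nodes; no lower error anywhere

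We use two facts about real exponential sums

$$q(z)=a_0+\sum_{j=1}^Ma_je^{v_jz}. \tag{6}$$

First, if $q$ is not constant, then $q'$ has at most $M-1$ real zeros, by Rolle's theorem and induction. Second, Borwein & Erdélyi [15] proved that, whatever the real exponents,

$$|q'(z)|\le\frac{2M-1}{\min\{z-a,\ b-z\}}\ \max_{[a,b]}|q|\qquad(a<z<b). \tag{7}$$

**Lemma 3**: *Fix $M$, and take a sequence of sums $q$ of the form (6). Suppose that $q\to0$ at $2M$ points, which may vary along the sequence but converge to limits $\zeta_1<\dots<\zeta_{2M}$. Then $q$, $q'$, and $q''$ tend to zero uniformly on compact subsets of $(\zeta_M,\zeta_{M+1})$.*

**Proof:** We first prove an auxiliary statement: if sums with a bounded number of terms tend to zero uniformly on two fixed closed intervals of positive length, then they do so between those intervals as well.

Use induction on the number of terms, counting the constant as a term with exponent zero. The empty sum is trivial. Otherwise, let $v$ be one exponent of $q$, and put

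$$\tilde q=\frac{q'-vq}{1+|v|}.$$

This sum has fewer terms. By Eq.(7), it tends to zero uniformly on the middle thirds of the two intervals. By induction, it does so on the smallest interval $[a,b]$ containing both thirds. Integrate $q'-vq=(1+|v|)\tilde q$ from $a$ if $v\le0$, and from $b$ if $v>0$. We obtain

$$\max_{[a,b]}|q|\le|q(a)|+|q(b)|+(1+b-a)\max_{[a,b]}|\tilde q|\ \to\ 0,$$

which proves the auxiliary statement.

The $2M$ points bound $2M-1$ gaps. Given any subsequence, pass to a further one along which the maximum of $|q|$ on each gap converges in $[0,\infty]$. Call a gap *quiet* if this limit is zero. A gap that is not quiet eventually has a zero of $q'$ in its interior, with $q$ nonconstant. So at most $M-1$ gaps are not quiet.

If the middle gap were not quiet, there would be a quiet gap among the $M-1$ gaps on each side of it. This contradicts the auxiliary statement. Hence $q\to0$ uniformly on the middle gap, and Eq.(7), applied to $q$ and then to $q'$, gives the claim about derivatives. □

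**Theorem 3**: *In Case 2, let $K\ge1$ and $m\ge2K+9$. Let $U$ be the set of anchor configurations with*

$$s_1<\dots<s_{\lfloor N/2\rfloor}<0<s_{\lfloor N/2\rfloor+1}<\dots<s_N .$$

*For almost every $X\in U$ and all sufficiently small $\varepsilon>0$ (depending on $X$), the point $\boldsymbol\theta^*$ is a nondegenerate minimum, and $E\ge E^*$ for all weights of the 2-1-$(K+1)$-1 MLP. Hence $K_{\rm val}>K$.*

**Proof:** Theorem 1 gives nondegeneracy. Call $X\in U$ *bad* if, for every $\varepsilon\in(0,1)$, some weights satisfy $\varepsilon\Delta+Q<0$. If $X$ is not bad, then for one $\varepsilon$ all weights satisfy $\varepsilon\Delta+Q\ge0$. Since $Q\ge0$, the same holds for every smaller $\varepsilon$. By Eq.(3), it therefore suffices to show that the bad set has measure zero.

Suppose that it does not. By (F2) and (F4), on an open box of bad configurations we can definably choose weights $\boldsymbol\theta(X,\varepsilon)$ with $E<3\varepsilon^2$. These weights have $\Delta<0$, and their residuals at the anchors tend to zero as $\varepsilon\downarrow0$. The enlarged network is

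$$f=g(e^{\lambda s+\kappa y}),\qquad g(z)=p_0+\sum_{j=1}^{K+1}p_je^{v_jz},$$

and it has $2K+5<N$ weights. Lemma 2 gives a configuration $X$ and an anchor $(s_0,y_0)$ at which all derivatives of $f$ converge to those of $G(s)=\exp(e^s)$. Fix this $X$. Take a sequence $\varepsilon\downarrow0$ along which $\lambda$ tends to some $\lambda_0\in[-\infty,\infty]$.

*Step 1: $\lambda_0$ is finite.* Put $F(s)=f(s,y_0)$ and $c=e^{\lambda s_0+\kappa y_0}$. With $\partial=d/ds$, define for $l\ge0$

$$\mu_l=\big[\partial(\partial-\lambda)\cdots(\partial-l\lambda)F\big](s_0)=(\lambda c)^{l+1}g^{(l+1)}(c)=\sum_{j=1}^{K+1}p_je^{v_jc}(\lambda cv_j)^{l+1}. \tag{8}$$

The second equality uses $\partial=\lambda z\,d/dz$. The last expression shows that the infinite Hankel matrix $[\mu_{k+l}]_{k,l\ge0}$ has rank at most $K+1$. This bound survives rescaling of rows and columns, and it survives entrywise limits.

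If $|\lambda|\to\infty$, the first expression in Eq.(8) gives $\mu_l/(-\lambda)^l\to l!\,G'(s_0)$, where $G'(s_0)>0$. The matrix $[(k+l)!]$ would then have finite rank. But its leading blocks are all positive definite, since $(k+l)!=\int_0^\infty t^kt^le^{-t}dt$. So $\lambda_0$ is finite.

*Step 2: $\lambda\to1$ and $\kappa\to0$.* Use the local coordinate $\xi=(e^{\lambda_0(s-s_0)}-1)/\lambda_0$, read as $\xi=s-s_0$ if $\lambda_0=0$. In this coordinate $G$ becomes

$$h(\xi)=\exp\{e^{s_0}(1+\lambda_0\xi)^{1/\lambda_0}\},\qquad\text{or}\qquad h(\xi)=\exp(e^{s_0+\xi})\ \text{ if }\lambda_0=0.$$

Since $d/d\xi=e^{-\lambda_0(s-s_0)}\partial$, the first expression in Eq.(8) gives $\mu_l\to h^{(l+1)}(0)$. Hence the first $K+2$ columns of $[h^{(k+l+1)}(0)]$ are linearly dependent. This says that $h$ solves a nontrivial homogeneous linear differential equation with constant coefficients. So $h$ extends to an entire function satisfying $|h(\xi)|\le Ce^{C|\xi|}$ for some $C$.

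The growth bound excludes $\lambda_0=0$. For $\lambda_0\ne0$, the logarithmic derivative

$$h'/h=e^{s_0}(1+\lambda_0\xi)^{1/\lambda_0-1}$$

must be meromorphic on $\mathbb C$ with at most simple poles. Thus the nonzero number $1/\lambda_0$ is a positive integer, and the growth bound forces $\lambda_0=1$.

The input gradient of $f$ at $(s_0,y_0)$ is a multiple of $(\lambda,\kappa)$, and it tends to $(G'(s_0),0)$. Therefore $\kappa\to0$.

*Step 3: $\Delta\ge0$ eventually.* By Step 2, the first-layer outputs $z_d$ at the anchors tend to the distinct numbers $e^{s_d}$. At least $K+3$ of these lie on each side of $1$. The difference $q(z)=g(z)-e^z$ has the form (6) with $M=K+2$, and $q(z_d)\to0$ because the anchor residuals tend to zero.

By Lemma 3, $g$ converges to $e^z$ near $z=1$, together with its first two derivatives. Hence $\Gamma(\eta)=g(e^\eta)$ is eventually convex on a fixed interval around $0$. Since $\kappa\to0$, we eventually have

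$$\Delta=\Gamma(-\kappa)-2\Gamma(0)+\Gamma(\kappa)\ge0 .$$

This contradicts $\Delta<0$. □

With $K=1$, Theorem 3 refutes the conjecture on eleven data. With $K=\lfloor(m-9)/2\rfloor$, it gives $K_{\rm val}\ge\lfloor(m-7)/2\rfloor$.

## 3 Numbers of added nodes that always suffice

In this section the architecture and the targets are arbitrary. Both arguments separate merged inputs by a *tilt*. Choose $\boldsymbol\omega$ so that the numbers $\boldsymbol\omega^T\mathbf x_d$ are distinct, and replace $\mathbf w_1$ by $\mathbf w_1+\tau\boldsymbol\omega$. For all small $\tau>0$, the $m$ values of $z_1$ are distinct, and their order does not depend on $\tau$. We number the data in that order. As $\tau\downarrow0$, the tilted residuals tend to the original residuals $r_d$.

### 3.1 Making a lower error available

**Theorem 4**: *At every nondegenerate minimum, $K_{\rm val}=1$ for logistic nodes, and $K_{\rm val}\le\lfloor m/2\rfloor$ for exponential nodes.*

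**Proof:** *Logistic nodes.* Since $E^*>0$, some tail sum $T=\sum_{d\ge k}r_d$ is nonzero. Adding a suitable constant to the outputs on data $k,\dots,m$ would lower $E^*$ by $T^2/\{2(m-k+1)\}$. After a tilt, one steep logistic node in $z_1$ approximates this step as closely as we wish. The gain does not depend on $\tau$, whereas the cost of the tilt tends to zero.

*Exponential nodes.* Let $K=\lfloor m/2\rfloor$. Stationarity in $p_0$ gives $\sum_dr_d=0$, so at least two residuals are nonzero. One of them is among the first $K$ or the last $K$. Assume the latter; the other case uses negative exponents.

After a tilt, treat $d=m-K+1,\dots,m$ in turn. Add a node $c\,e^{v(z_1-z_{1,d})}$, where $z_{1,d}$ is the value of $z_1$ on datum $d$ and $c$ cancels the current residual there. Then take $v$ so large that the effect on data $1,\dots,d-1$ is negligible. The effect on each later datum is cancelled when its turn comes. The resulting error is arbitrarily close to $\frac12\sum_{d\le m-K}r_d^2<E^*$. □

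**Example**: Apply Theorem 3 with $m=101$. On the resulting data, the 2-1-$H$-1 exponential MLP has the same global minimum $3\varepsilon^2$ for every $H=1,\dots,47$. With $H=53$, the infimum is zero. Indeed, the preceding proof uses 52 new nodes to cancel the residuals on the 49 anchors with $s_d<0$ and on the three merged inputs, and these data carry all the error.

### 3.2 Reaching it without climbing

A last hidden layer with one node per datum is known to give a descending path after an arbitrarily small perturbation of the weights [3, 10]. Such a perturbation may raise $E$, which the definition of $K_{\rm path}$ forbids. We adapt the usual full-rank argument by means of divided differences.

**Theorem 5**: *For either node function and any starting weights, adding $m-1$ second-layer nodes gives a continuous path to $E=0$ along which $E$ never increases. Hence $K_{\rm path}\le m-1$.*

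**Proof:** Group the data by their first-layer output vector. Let group $c$ have vector $\mathbf z^c$ and $m_c$ members. Choose $\mathbf a\in\mathbb R^I$ with $a_1\ne0$ so that the numbers $u^c=\mathbf a^T\mathbf z^c$ are distinct. Let $u_d(\tau)$ be the value of $\mathbf a^T\mathbf z$ on datum $d$ after the tilt.

Within a group, the derivatives $u_d'(0)$ are distinct, because $\phi'>0$. So the numbers $u_d(\tau)$ are separated by at least a constant times $\tau$. Only $z_1$ moves under the tilt. On group $c$, the output therefore changes by $\gamma_c(u_d(\tau))$, where $\gamma_c$ is smooth and $\gamma_c(u^c)=0$.

Put $\psi_0=1$. We choose new nodes $\psi_j(u)=\phi(\alpha_ju+\beta_j)$, for $1\le j\le m-1$, so that the $m\times m$ matrix

$$\big[\psi_j^{(l)}(u^c)\big],\qquad\text{with rows indexed by }c\text{ and }0\le l<m_c, \tag{9}$$

is nonsingular. For exponential nodes, all $\beta_j$ are zero.

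To see that this choice is possible, let $\Lambda$ be a combination of the $m$ row functionals that vanishes on every admissible $\phi(\alpha u+\beta)$. Differentiating $k$ times in $\alpha$ at $0$ gives $\phi^{(k)}(\beta)\Lambda(u^k)=0$. Some admissible $\beta$ has $\phi^{(k)}(\beta)\neq0$, so $\Lambda$ vanishes on all polynomials. By Hermite interpolation, the combination is trivial. The available columns thus span $\mathbb R^m$, and the column of $\psi_0$ can be completed to a basis.

For small $\tau>0$, consider the following equations for new output weights $\hat p_j(\tau)$, where $\hat p_0$ is added to $p_0$:

$$\sum_{j=0}^{m-1}\hat p_j(\tau)\,\psi_j(u_d(\tau))=-\gamma_c(u_d(\tau))-\tau^mr_d\qquad(d\text{ in group }c). \tag{10}$$

Within each group, replace the equations by their divided differences of orders $0,\dots,m_c-1$. This is an invertible row operation. As $\tau\downarrow0$, the coefficient matrix tends to (9) with row $(c,l)$ divided by $l!$. The right side also converges, because $\gamma_c$ is smooth and the divided differences of $\tau^mr_d$ are $O(\tau)$.

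Hence the solution $\hat{\mathbf p}(\tau)$ extends continuously to an interval $[0,\tau_0]$ with $\tau_0<1$. Letting $\tau\downarrow0$ in Eq.(10) gives $\sum_j\hat p_j(0)\psi_j(u^c)=0$ for every group. The path now has three parts:

1. Set the hidden weights of the new nodes, and then move $\hat{\mathbf p}$ linearly from $\mathbf 0$ to $\hat{\mathbf p}(0)$. No output on the data changes.
2. Increase $\tau$ from $0$ to $\tau_0$, following $\hat{\mathbf p}(\tau)$. The residuals are $(1-\tau^m)r_d$.
3. At $\tau_0$ the matrix in Eq.(10) is nonsingular, so a linear motion of the output weights scales all residuals down to zero. □

**Remarks:** The two obstructions differ in strength. In the logistic case, the proof of Theorem 4 shows that an arbitrarily small climb suffices if the new node may be arbitrarily steep.

The exponential obstruction persists approximately when the targets are perturbed. The infimum of $\|\mathbf r\|$ is a 1-Lipschitz function of the target vector, and a nondegenerate minimum varies continuously with the targets. So, for any prescribed positive fraction, Theorem 3 yields an open set of targets on which $K$ added nodes remove less than that fraction of the error.

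Both obstructions depend on adding the nodes to the second hidden layer. At a nondegenerate minimum $p_1\ne0$, since otherwise $E$ would not depend on $\mathbf v_1$. Add an idle *first*-layer node $\phi(w_0+\mathbf w^T\mathbf x)$. The derivative of $E$ in the weight from this node to second-layer node 1 is $p_1\sum_dr_d\,\phi'(\cdot)\,\phi(w_0+\mathbf w^T\mathbf x_d)$. By the spanning argument above, it is nonzero for some choice of the new node. One first-layer node therefore always gives a descending path.

## 4 Summary

For linear-output least squares with distinct inputs, the conjecture of [1] is true as stated for logistic and tanh nodes and false for exponential nodes. In the exponential case, the worst-case number of added nodes is $m/2+O(1)$. For none of these node functions does a positive definite Hessian guarantee negative curvature after second-layer nodes are split, however many are added. Escape without climbing takes $\Theta(m)$ added nodes in the worst case.

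These are worst-case results. The examples need three collinear inputs and specially chosen targets, and Theorem 3 gives no explicit value of $\varepsilon$. The leading constant for $K_{\rm path}$ remains open: it lies between $1/3$ and $1$ for logistic nodes, and between $1/2$ and $1$ for exponential nodes.
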